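\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\B}{\mb{B}}
\newcommand{\Hm}{\mb{H}}
\newcommand{\T}{\mb{T}}
\newcommand{\M}{\mb{M}}
\newcommand{\Id}{\mb{I}}
\newcommand{\xv}{\mb{x}}
\newcommand{\yv}{\mb{y}}
\newcommand{\zv}{\mb{z}}
\newcommand{\wv}{\mb{w}}
\newcommand{\uv}{\mb{u}}
\newcommand{\vv}{\mb{v}}
\newcommand{\pv}{\mb{p}}
\newcommand{\qv}{\mb{q}}
\newcommand{\rv}{\mb{r}}
\newcommand{\sv}{\mb{s}}
\newcommand{\dv}{\mb{d}}
\newcommand{\delv}{\bm{\delta}}
\newcommand{\sigv}{\bm{\sigma}}
\newcommand{\xd}{\xv_\bullet}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\ipB}[2]{\langle #1,#2\rangle_{\B}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Real}{Re}

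\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{$l_0$ Sparse Linear Regression with Momentum: Unconditional Convergence and the Sharp Rate of MIST}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse regression coefficients are often estimated by minimizing an $l_0$ penalized least squares criterion. The MIST algorithm of Marjanovic, Ulfarsson and Hero does this by hard thresholding with an adaptive momentum step. Its convergence theorem assumes bounded iterates and gives no rate. We prove that MIST converges linearly to a local minimizer for all data, all starting points and all momentum parameters $\eta_k\in[0,1]$, and that no $\eta>1$ can be allowed. Let $1-h$ be the local convergence factor of hard thresholding without momentum. For constant $\eta\in(0,1]$, MIST always has a strictly smaller factor. In the ill-conditioned regime $h\leq 1/8$ its worst-case factor is exactly $(1-h)(1-2\eta h)$. An example shows that $1/8$ cannot be replaced by $0.134$.
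\end{abstract}

\section{Introduction}

Many high dimensional signals are well described by a few elements of a large dictionary. Finding those elements from noisy measurements is the task of sparse linear regression, which underlies compressed sensing, image restoration and variable selection. The measurements follow the model:
\begin{align}
\yv=\A\xv+\bm{\epsilon}, \nonumber
\end{align}
with a known $d\times m$ matrix $\A$, an unknown sparse vector $\xv$ and noise $\bm{\epsilon}$. A standard estimate of $\xv$ is obtained by minimizing the $l_0$ Penalized Least Squares (PLS) criterion:
\begin{align}
F(\xv)=\frac12\|\yv-\A\xv\|^2+\lambda\|\xv\|_0,\qquad \lambda>0, \label{PLS}
\end{align}
in which $\|\xv\|_0$ counts the non-zero entries. This function is non-convex and discontinuous. When $d<m$ it also has unbounded level sets, so decreasing $F$ does not by itself keep a sequence bounded.

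\subsection{Previous Work}

The basic Majorization-Minimization (MM) method for (\ref{PLS}) is Iterative Hard Thresholding (IHT). Its convergence was studied in \cite{BD08,Lu14}, where the support is shown to settle after finitely many steps, leaving a gradient method on a subspace. The Kurdyka--{\L}ojasiewicz approach \cite{ABS13} extends to momentum methods \cite{BCL14,LFP16}, for bounded sequences and under a priori bounds on the momentum step size. Liang, Fadili and Peyr\'e \cite{LFP16} also obtain sharp local rates when that step size is assumed to converge. Other accelerated methods for (\ref{PLS}) rely on safeguards. They extrapolate only within the current support and subject to a descent condition \cite{ZZ17,ZZ21}, or they reduce the momentum and repeat the step when the support changes \cite{WBX21}.

The Momentumized Iterative Shrinkage Thresholding (MIST) algorithm of Marjanovic, Ulfarsson and Hero \cite{MUH14} needs no such tests. Its momentum step size is an explicit function of the last two iterates, scaled by a parameter $\eta_k\in(0,1)$. This step size is not known in advance to be bounded or convergent, so the results above do not apply. The main theorem of \cite{MUH14}, Theorem 3 there, states that a \emph{bounded} MIST sequence converges to a local minimizer of (\ref{PLS}). The gain in speed over IHT is supported by simulations. We know of no later work that removes the boundedness assumption or gives a rate for MIST.

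The proof in \cite{MUH14} also uses two further conditions implicitly. Its Lemma 1 controls the momentum through a term proportional to $1-\eta_k$, which requires $\eta_k$ to stay away from $1$. Its Lemma 4 asserts that fixed points are strict local minimizers, which requires the active columns of $\A$ to be independent (see Section \ref{ex:strict}).

\subsection{Paper Contribution}

We strengthen the theorem of \cite{MUH14}, for the unmodified algorithm, in three ways.
\begin{enumerate}
\item Every MIST sequence, with arbitrary $\eta_k\in[0,1]$, identifies its sign pattern in finitely many steps and converges linearly to a local minimizer (Theorem \ref{thm:conv}). No boundedness, rank or non-degeneracy assumption is made. The result is false for every constant $\eta>1$.
\item For constant $\eta\in(0,1]$, the convergence factor is strictly below the factor $1-h$ of IHT at the same limit, where $h$ is defined in (\ref{h}) (Theorem \ref{thm:rate}(a)).
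\item If $h\leq1/8$, the factor is at most $(1-h)(1-2\eta h)$, and this value is attained (Theorems \ref{thm:rate}(b) and \ref{thm:lower}).
\end{enumerate}

The descent inequalities that we start from are due to \cite{MUH14}, and the plan of identifying the support first follows \cite{BD08,Lu14}. Identification is usually deduced from a bound $F(\xv_k)-F(\xv_{k+1})\geq c\|\xv_{k+1}-\xv_k\|^2$. The available bound degenerates as $\eta_k\to1$, and we replace it with a combinatorial argument on sign patterns. For the rate we use exponentially weighted quadratic constraints, a technique from \cite{LRP16,BLR15}. There the constraint describes the gradient of the objective, whereas ours comes from the momentum rule. Strict improvement over an unaccelerated iteration has also been studied for Anderson acceleration of affine maps \cite{LZ26}.

Section \ref{sec:prelim} collects the facts about MM that we need, and Section \ref{sec:alg} recalls the algorithm. The results are stated in Section \ref{sec:conv}, examples follow in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes. The Appendix contains the proofs.

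\subsection{Notation}

We write $\vv[i]$ for entry $i$ of $\vv$, and $\supp\vv$ for the support. The vector $\vv_S$ agrees with $\vv$ on the index set $S$ and is zero elsewhere, while $\A_S$ consists of the columns of $\A$ indexed by $S$. The statement $\A_S=0$ includes the case $S=\emptyset$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. Also, $\ipB{\uv}{\vv}=\uv^T\B\vv$, $\|\vv\|_\B^2=\ipB{\vv}{\vv}$ and $(u)_+=\max\{u,0\}$. Scalar functions act entrywise on vectors, and $\sgn(0)=0$.

\section{Preliminaries}\label{sec:prelim}

MIST takes gradient steps of length $1/\mu$, where $\mu>\|\A\|^2$, and thresholds at the level $\tau=\sqrt{2\lambda/\mu}$. Replacing $(\A,\yv,\lambda,\mu)$ by $(\A/\sqrt\mu,\yv/\sqrt\mu,\lambda/\mu,1)$ divides $F$ by $\mu$ and leaves the iterates unchanged. So we take $\mu=1$ wherever $\mu$ is not displayed. Let $f(\xv)=\frac12\|\yv-\A\xv\|^2$ and:
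\begin{align}
\B=\Id-\A^T\A,\qquad g(\vv)=\vv-\nabla f(\vv)=\B\vv+\A^T\yv. \nonumber
\end{align}
Then $0\prec\B\preceq\Id$ and $\lambda=\tau^2/2$. The majorizer of $F$ at $\vv$ is:
\begin{align}
Q(\zv,\vv)=F(\zv)+\frac12\|\zv-\vv\|_\B^2
=\frac12\|\zv-g(\vv)\|^2+\lambda\|\zv\|_0+f(\vv)-\frac12\|\nabla f(\vv)\|^2. \label{Q}
\end{align}

\subsection{The Operator $\Pm(\cdot)$}

The second form in (\ref{Q}) is separable in $\zv$. As in \cite{MUH14}, we select the minimizer:
\begin{align}
\Pm(\vv)[i]=
\begin{cases}
g(\vv)[i] & \text{if } |g(\vv)[i]|>\tau, \text{ or if } |g(\vv)[i]|=\tau \text{ and } \vv[i]\neq0,\\
0 & \text{otherwise.}
\end{cases}\label{P}
\end{align}
A \emph{fixed point} is a solution of $\xv=\Pm(\xv)$. The map $\soft(u)=\sgn(u)(|u|-\tau)_+$ is $1$-Lipschitz, and:
\begin{align}
\Pm(\vv)=\soft(g(\vv))+\tau\sgn(\Pm(\vv)). \label{soft}
\end{align}
The minimum of the $i$-th separable term in (\ref{Q}) is $\frac12\min\{g(\vv)[i]^2,\tau^2\}$. Since $(u^2-\tau^2)_+\geq\soft(u)^2$, every $\zv$ satisfies:
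\begin{align}
Q(\zv,\vv)-Q(\Pm(\vv),\vv)\geq\frac12\sum_{i\in\supp\zv}(\zv[i]-g(\vv)[i])^2+\frac12\sum_{i\notin\supp\zv}\soft(g(\vv)[i])^2. \label{gap}
\end{align}

\section{The Algorithm}\label{sec:alg}

\noindent\rule{\columnwidth}{0.06cm}\\*
\textbf{MIST Algorithm \cite{MUH14}}\\*[-0.2cm]
\rule{\columnwidth}{0.03cm}\\*
Given $\xv_0$, put $\xv_{-1}=\xv_0$. For $k=0,1,\dots$:
\begin{enumerate}
\item[(1)] Set $\zv_k=\Pm(\xv_k)$, $\pv_k=\zv_k-\xv_k$ and $\delv_k=\xv_k-\xv_{k-1}$.
\item[(2)] Take $\eta_k\in[0,1]$. Set $\alpha_k=0$ if $\delv_k=0$, and otherwise:
\begin{align}
\alpha_k=2\eta_k\frac{\ipB{\delv_k}{\pv_k}}{\|\delv_k\|_\B^2}. \label{alpha}
\end{align}
\item[(3)] Set $\sv_k=\alpha_k\delv_k$, $\wv_k=\xv_k+\sv_k$ and $\xv_{k+1}=\Pm(\wv_k)$.
\end{enumerate}
\vspace{-2mm}
\noindent\rule{\columnwidth}{0.06cm}

\vspace{2mm}

From (\ref{alpha}) we have:
\begin{align}
\ipB{\sv_k-2\eta_k\pv_k}{\delv_k}=0,\qquad \|\sv_k\|_\B^2\leq2\ipB{\sv_k}{\pv_k}. \label{orth}
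\end{align}
The inequality says that $\|\zv_k-\wv_k\|_\B\leq\|\zv_k-\xv_k\|_\B$. Together with (\ref{Q}), it gives the descent property of \cite[Theorem 1]{MUH14}:
\begin{align}
F(\xv_k)\geq Q(\zv_k,\xv_k)\geq Q(\zv_k,\wv_k)\geq Q(\xv_{k+1},\wv_k)\geq F(\xv_{k+1}). \label{chain}
\end{align}

\begin{remark}
We have added both endpoints to the range of $\eta_k$. The choice $\eta_k=0$ is IHT. The other endpoint matters in practice, since the simulations in \cite{MUH14} use $\eta_k=1-10^{-15}$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

For a point $\xd$ with support $S$ and $\A_S\neq0$, define:
\begin{align}
h=\frac1\mu\times\left(\text{smallest positive eigenvalue of }\A_S^T\A_S\right)\in(0,1). \label{h}
\end{align}
The constants in the $\Ord(\cdot)$ bounds below may depend on the sequence.

\begin{theorem}\label{thm:conv}
Let $\A$, $\yv$, $\xv_0$, $\lambda>0$, $\mu>\|\A\|^2$ and $\eta_k\in[0,1]$ be arbitrary. The MIST iterates converge to a fixed point $\xd$, which is a local minimizer of (\ref{PLS}), and $\sgn(\xv_k)=\sgn(\xd)$ for all large $k$. Let $S=\supp\xd$. If $\A_S=0$, then $\xv_k=\xd$ for all large $k$. Otherwise:
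\begin{align}
\|\xv_k-\xd\|=\Ord\big((1-h)^k\big). \nonumber
\end{align}
\end{theorem}

\begin{theorem}\label{thm:rate}
In Theorem \ref{thm:conv}, suppose that $\A_S\neq0$ and that $\eta_k=\eta\in(0,1]$ for all large $k$.
\begin{itemize}
\item[(a)] There is $\rho<1-h$, depending only on $\eta$ and $h$, such that $\|\xv_k-\xd\|=\Ord(\rho^k)$.
\item[(b)] If $h\leq1/8$, this holds with $\rho=(1-h)(1-2\eta h)$.
\end{itemize}
\end{theorem}

The next theorem shows that the factor in (b) is exact. With $\eta_k=0$ it also shows that $1-h$ is the exact factor of IHT.

\begin{theorem}\label{thm:lower}
Let $\xd$ be a fixed point with support $S$ such that $\A_S\neq0$, $h<1/2$ and $|g(\xd)[i]|\neq\tau$ for all $i$. There are points $\xv_0\neq\xd$ arbitrarily close to $\xd$ such that, for every choice of $\eta_k\in[0,1]$ and all $k\geq1$:
\begin{align}
\|\xv_k-\xd\|=\|\xv_0-\xd\|\,(1-h)^k\prod_{j=1}^{k-1}(1-2\eta_jh). \nonumber
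\end{align}
\end{theorem}

\begin{remark}
The ratio $\log[(1-h)(1-2\eta h)]/\log(1-h)$ tends to $1+2\eta$ as $h\to0$. So at a badly conditioned limit, MIST with $\eta=1$ needs about a third of the iterations of IHT per digit of accuracy in the worst case. By Theorem \ref{thm:lower}, no schedule $\{\eta_k\}$ does better. In particular, MIST does not reach the factor $1-\sqrt h$ of a momentum step size tuned with knowledge of $h$ \cite{LFP16}.
\end{remark}

\begin{remark}
If the columns of $\A$ have a common norm $c$ and those of $\A_S$ are independent, then $\mu h\leq c^2$ and $\mu>\|\A\|^2\geq mc^2/d$. Hence $h<d/m$, and Theorem \ref{thm:rate}(b) applies whenever $m\geq8d$.
\end{remark}

The proofs rest on seven lemmas. For a MIST sequence, write:
\begin{align}
S_k=\supp\xv_k,\quad Z_k=\supp\zv_k,\quad \sigv_k=\sgn(\xv_k),\quad \dv_k=\sigv_k-\sigv_{k-1},\quad \rv_k=-(\nabla f(\xv_k))_{S_k}. \nonumber
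\end{align}
The first lemma shows that the late steps lie close to a finite set.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] $\alpha_k\geq-1$ for all $k$.
\item[(b)] The vectors $\rv_k$, $\delv_{k+1}-\tau\dv_{k+1}$ and $\sv_k-\tau\dv_{k+1}$ tend to zero.
\item[(c)] $(\B\dv_{k+1})_{Z_k}=0$ for all large $k$.
\end{itemize}
\end{lemma}

The next two lemmas describe the steps that add no index to the support, and the steps that change no sign.

\begin{lemma}\label{lem:shrink}
For all large $k$, if $S_{k+1}\subseteq S_k$ then $S_{k+1}=S_k$ and $\A\dv_{k+1}=0$.
\end{lemma}

\begin{lemma}\label{lem:quiet}
There is a constant $C$ such that, for all large $k$ with $\dv_{k+1}=0$:
\begin{align}
\|\sv_k\|_\B^2\leq2\ipB{\sv_k}{\rv_k},\qquad \|\delv_{k+1}\|\leq3\|\rv_k\|,\qquad \|\delv_{k+1}\|\leq C\|\A\delv_{k+1}\|. \nonumber
\end{align}
\end{lemma}

Together they give the main step towards Theorem \ref{thm:conv}.

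\begin{lemma}\label{lem:signs}
$\dv_k=0$ for all large $k$.
\end{lemma}

The remaining lemmas concern Theorem \ref{thm:rate}, and use $\nu=2\eta\in(0,2]$. Even after the signs have settled, the trial point $\zv_k$ may have a different support from $\xv_k$, in which case $\pv_k\neq\rv_k$. The following lemma shows that the equality in (\ref{orth}) survives, in a summed form, when $\pv_k$ is replaced by $\rv_k$.

\begin{lemma}\label{lem:iqc}
In the setting of Theorem \ref{thm:rate}, let $\gamma,\rho>0$ satisfy $\gamma<(1+\gamma)\rho^2$. Then:
\begin{align}
\sup_n\ \sum_{k=1}^n\rho^{-2k}\ipB{\sv_k-\nu\rv_k}{\sv_k-\gamma\delv_k}<\infty. \nonumber
\end{align}
\end{lemma}

We bound this sum from below along each eigenvector of $\Id-\A_S^T\A_S$. For $t\in[0,1]$, a complex $\zeta\neq0$ and a real sequence $\{e_k\}_{k\geq K-1}$, let:
\begin{align}
\chi(t)&=t\,(1-\nu(1-t)), \nonumber\\
N_t(\zeta)&=\Real\left[(\bar\zeta-\chi(t))\left(\zeta-(1+\gamma)t+\gamma t/\zeta\right)\right], \label{N}\\
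\Sigma_n&=\sum_{k=K}^n\rho^{-2k}\big(e_{k+1}-\chi(t)e_k\big)\big(e_{k+1}-(1+\gamma)te_k+\gamma te_{k-1}\big). \label{Sigma}
\end{align}

\begin{lemma}\label{lem:freq}
Suppose that $|\chi(t)|<\rho$ and that $N_t(\zeta)>0$ whenever $|\zeta|=\rho$. Then for any real sequence $\{e_k\}$ there are constants $c_1>0$ and $c_2$ with:
\begin{align}
\Sigma_n\geq c_1\rho^{-2n}e_{n+1}^2-c_2\quad\text{for all }n\geq K. \label{coercive}
\end{align}
\end{lemma}

The last lemma checks this positivity condition at the exact factor.

\begin{lemma}\label{lem:pos}
Let $0<h\leq1/8$, and set:
\begin{align}
t_0=1-h,\quad a=1-\nu h,\quad \rho=t_0a,\quad \theta=\frac{\nu}{a(1+\nu t_0)},\quad \gamma_0=\frac{\theta\rho^2}{t_0}. \label{params}
\end{align}
Then:
\begin{align}
\theta<1,\qquad t_0(1+\gamma_0)=\rho(1+\theta),\qquad \gamma_0<\rho,\qquad \gamma_0<(1+\gamma_0)\rho^2. \label{relations}
\end{align}
Moreover, the hypotheses of Lemma \ref{lem:freq} hold with $\gamma=\gamma_0$ for every $t\in(0,t_0)$.
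\end{lemma}

\section{Examples}\label{sec:ex}

Three small problems, solved exactly, show which parts of the results cannot be strengthened. In each of them $\mu=1$.

\subsection{The Limit Need Not Be a Strict Minimizer}\label{ex:strict}

Let $\A=[\frac12\ \ \frac12]$, $\yv=1$ and $\tau=\frac12$. All points $(1+u,1-u)$ with $|u|\leq\frac12$ are fixed points, and $F$ has the same value at each. Thus Theorem \ref{thm:conv} cannot be obtained from discreteness of the set of fixed points.

\subsection{Range of the Momentum Parameter $\eta$}

Let $\eta_k=\eta>1$ and $t=1/(2\eta-1)\in(0,1)$. Take $d=m=1$, $\A=\sqrt{1-t}$ and $\yv=0$, so that $g(x)=tx$. Choose $x_0$ with $\tau<tx_0<\tau/t$, which gives $x_1=tx_0$. Whenever $|x_k|=x_1$ and $\delta_k\neq0$, we have $z_k=0$ and $w_k=(1-2\eta)x_k$, so $x_{k+1}=-x_k$. The iterates are therefore bounded and do not converge.

\subsection{Range of $h$}

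Let $\eta_k=1$, $1-\sqrt3/2<h<1/2$ and $t=1-h$. Take $d=m=2$, $\A=\sqrt h\,\Id$, $\xd=(1,1)$ and $\yv=\A\xd$. Then $\B=t\Id$ and $g(\xv)=\xd+t(\xv-\xd)$. Regard $e_k=\xv_k-\xd$ as a complex number, and let $\phi_k$ be the argument of $(e_{k-1}-e_k)/e_k$. If no entry is thresholded in step $k\geq1$, then $\sv_k=-h(1+\mathrm{e}^{2\mathrm{i}\phi_k})e_k$, and so:
\begin{align}
e_{k+1}=t\big(t-h\mathrm{e}^{2\mathrm{i}\phi_k}\big)e_k,\qquad
\frac{e_k-e_{k+1}}{e_{k+1}}=\frac ht\cdot\frac{1+t+t\mathrm{e}^{2\mathrm{i}\phi_k}}{t-h\mathrm{e}^{2\mathrm{i}\phi_k}}. \label{spiral}
\end{align}
Choose $\xv_0$ with $g(\xv_0)=(2,\tau/2)$, so that $\xv_1=(2,0)$ and $g(\xv_1)=(1+t,h)$. The angle $\phi_1$ is non-zero and tends to zero with $\tau$. Also, $\|g(\wv_1)-\xd\|\to\sqrt2\,t(1-2h)<0.9$ as $\tau\to0$. Since (\ref{spiral}) gives $|e_{k+1}|\leq t|e_k|$, for small $\tau$ no entry is thresholded in any step $k\geq1$. Taking arguments in (\ref{spiral}):
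\begin{align}
\cot\phi_{k+1}=\tfrac12\left[(4t^2-1)\cot\phi_k+\tan\phi_k\right],\qquad 0<4t^2-1<2. \nonumber
\end{align}
In the variable $\log|\cot\phi|$, this map has derivative in $(-1,1)$ everywhere, and a fixed point at $\tan^2\phi=3-4t^2$. The orbit converges to that point, so $\cos^2\phi_k\to1/(4-4t^2)$ and:
\begin{align}
\frac{|e_{k+1}|}{|e_k|}=t\sqrt{1-4th\cos^2\phi_k}\ \to\ \frac{1-h}{\sqrt{2-h}}>(1-h)(1-2h). \nonumber
\end{align}
The last inequality is equivalent to $t^2<3/4$. So the bound $1/8$ in Theorem \ref{thm:rate}(b) cannot be raised above $1-\sqrt3/2=0.1339\ldots$

\section{Conclusion}\label{sec:concl}

MIST converges linearly to a local minimizer of the $l_0$ PLS criterion on every problem, from every starting point, and over the full range $\eta_k\in[0,1]$. A constant positive $\eta$ strictly improves the convergence factor of IHT, and for $h\leq1/8$ the worst-case factor is $(1-h)(1-2\eta h)$. We have not determined the exact factor for $h>1/8$. The rates are asymptotic, and we give no bound on the time needed to identify the signs.

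\section{Appendix}

We repeatedly use the fact that a sequence which takes finitely many values and tends to zero is eventually zero.

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{lem:basic}:} For $k\geq1$, (\ref{chain}) and the minimizing property of $\zv_{k-1}$ give:
\begin{align}
Q(\zv_k,\xv_k)\leq F(\xv_k)\leq Q(\zv_{k-1},\xv_{k-1})\leq Q(\zv_k,\xv_{k-1}). \nonumber
\end{align}
By (\ref{Q}) this means $\|\pv_k\|_\B\leq\|\pv_k+\delv_k\|_\B$, i.e., $2\ipB{\delv_k}{\pv_k}\geq-\|\delv_k\|_\B^2$. Hence $\alpha_k\geq-\eta_k$, which proves (a).

The sequence $F(\xv_k)$ is non-increasing and non-negative, so the gap in each of the four inequalities in (\ref{chain}) tends to zero. By (\ref{gap}), the first gap is at least $\frac12\|\rv_k\|^2$, so $\rv_k\to0$. The fourth gap is $\frac12\|\xv_{k+1}-\wv_k\|_\B^2$, so:
\begin{align}
\delv_{k+1}-\sv_k=\xv_{k+1}-\wv_k\to0. \label{xw}
\end{align}
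On $Z_k$ we have $\zv_k=g(\xv_k)$, and off $Z_k$ we have $\soft(g(\xv_k))=0$. Also, $g(\wv_k)-g(\xv_k)=\B\sv_k$. Applying (\ref{gap}) to the third gap therefore yields:
\begin{align}
(\B\sv_k)_{Z_k}\to0,\qquad \soft(g(\wv_k))-\soft(g(\xv_k))\to0. \label{third}
\end{align}
By (\ref{xw}), $\soft(g(\xv_k))-\soft(g(\wv_{k-1}))\to0$ as well. So, using (\ref{soft}):
\begin{align}
\delv_{k+1}-\tau\dv_{k+1}=\soft(g(\wv_k))-\soft(g(\wv_{k-1}))\to0. \nonumber
\end{align}
With (\ref{xw}), this proves (b). Finally, (b) and (\ref{third}) give $(\B\dv_{k+1})_{Z_k}\to0$. This vector takes finitely many values, which proves (c). \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{lem:shrink}:} Consider the indices $k$ with $S_{k+1}\subseteq S_k$, and write $J=S_k\setminus S_{k+1}$ and $\dv=\dv_{k+1}$. Both $\dv$ and $\delv_{k+1}$ are supported in $S_k$, and:
\begin{align}
F(\xv_{k+1})-F(\xv_k)&=-\rv_k^T\delv_{k+1}+\frac12\|\A\delv_{k+1}\|^2-\frac{\tau^2}{2}|J|, \nonumber\\
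(\A^T\A\delv_{k+1})_{S_{k+1}}&=(\rv_k-\rv_{k+1})_{S_{k+1}}. \nonumber
\end{align}
By Lemma \ref{lem:basic}(b), both $\|\A\dv\|^2-|J|$ and $(\A^T\A\dv)_{S_{k+1}}$ tend to zero along these indices. They take finitely many values, so they vanish for large $k$. As $\|\dv_J\|^2=|J|$, we then have:
\begin{align}
|J|=\dv^T\A^T\A\dv=\dv_J^T\A^T\A\dv\leq\|\A\|\,\|\dv_J\|\,\|\A\dv\|=\|\A\|\,|J|. \nonumber
\end{align}
Since $\|\A\|<1$, it follows that $J=\emptyset$ and $\A\dv=0$. \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{lem:quiet}:} Let $k\geq1$ satisfy $\|\rv_k\|<\tau$ and $\dv_{k+1}=0$, and put $S=S_k=S_{k+1}$. For $i\in S$ we have $|\xv_k[i]|\geq\tau$, so $g(\xv_k)[i]=\xv_k[i]+\rv_k[i]$ has sign $\sigv_k[i]$.

Let $\qv_k=\pv_k-\rv_k$. This vector equals $-g(\xv_k)$ on $S\setminus Z_k$, equals $g(\xv_k)$ on $Z_k\setminus S$, and vanishes outside the union $D_k$ of these two sets. For $i\in D_k$, define the affine function:
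\begin{align}
L_{k,i}(\vv)=
\begin{cases}
\tau-\sigv_k[i]\,g(\vv)[i] & \text{if } i\in S\setminus Z_k,\\
\sgn(g(\xv_k)[i])\,g(\vv)[i]-\tau & \text{if } i\in Z_k\setminus S.
\end{cases}\nonumber
\end{align}
Since $\B(\vv-\xv_k)=g(\vv)-g(\xv_k)$, for all $\vv$:
\begin{align}
\ipB{\qv_k}{\vv-\xv_k}=\sum_{i\in D_k}|g(\xv_k)[i]|\,\big(L_{k,i}(\vv)-L_{k,i}(\xv_k)\big). \label{qid}
\end{align}
Now, $\Pm(\wv_k)$ has sign vector $\sigv_k$ and $\Pm(\xv_k)$ has support $Z_k$. So (\ref{P}) implies:
\begin{align}
L_{k,i}(\wv_k)\leq0\leq L_{k,i}(\xv_k). \label{Lsign}
\end{align}
Taking $\vv=\wv_k$ in (\ref{qid}) shows that $\ipB{\qv_k}{\sv_k}\leq0$. The first claim then follows from (\ref{orth}).

The first claim and $\B\preceq\Id$ give $\|\B\sv_k\|\leq\|\sv_k\|_\B\leq2\|\rv_k\|$, and also $\ipB{\sv_k}{\rv_k}\geq0$. From $\xv_{k+1}=g(\wv_k)_S$ we have:
\begin{align}
\delv_{k+1}=\rv_k+(\B\sv_k)_S. \label{step}
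\end{align}
Hence $\|\delv_{k+1}\|\leq3\|\rv_k\|$, which is the second claim, and $\rv_k^T\delv_{k+1}\geq\|\rv_k\|^2$.

Viewed in $\mathbb{R}^S$, the vector $\rv_k$ lies in the row space of $\A_S$. So the projection of $\delv_{k+1}$ on that space has norm at least $\|\rv_k\|\geq\|\delv_{k+1}\|/3$. If $\A_S=0$, this gives $\delv_{k+1}=0$. Otherwise, $\|\A\delv_{k+1}\|$ is at least $\|\delv_{k+1}\|/3$ times the smallest positive singular value of $\A_S$. There are finitely many sets $S$, so the third claim follows. \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{lem:signs}:} We first show that, for large $k$, $\dv_k=0$ implies $\dv_{k+1}=0$. Along the indices with $\dv_k=0$, the vector $\sv_k=\alpha_k\delv_k$ is supported in $S_k$. By Lemma \ref{lem:basic}(b), the integer vector $\dv_{k+1}$ is then supported in $S_k$ for large $k$, so $S_{k+1}\subseteq S_k$. Lemma \ref{lem:shrink} gives $\A\dv_{k+1}=0$, and hence $\A\sv_k\to0$. Lemma \ref{lem:quiet}, applied to step $k-1$ and multiplied by $|\alpha_k|$, gives $\|\sv_k\|\leq C\|\A\sv_k\|$. Thus $\sv_k\to0$ along these indices, and $\dv_{k+1}=0$ for the large ones.

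It remains to exclude the case that $\dv_k\neq0$ for all large $k$. In that case, by Lemma \ref{lem:basic}(b), $\|\delv_k\|$ is eventually bounded away from zero and $\sv_k$ is bounded. So $\alpha_k$ is bounded, and $\dv_{k+1}-\alpha_k\dv_k\to0$. The distance from $\dv_{k+1}$ to the line spanned by $\dv_k$ takes finitely many values. Therefore, for large $k$:
\begin{align}
\dv_{k+1}=\beta_k\dv_k,\qquad \beta_k\in\left\{\pm\tfrac12,\pm1,\pm2\right\},\qquad \beta_k-\alpha_k\to0. \nonumber
\end{align}
All values except $-1$ are ruled out for large $k$, as follows.
\begin{itemize}
\item The value $\beta_k=-2$ is excluded by Lemma \ref{lem:basic}(a).
\item If $\beta_k>0$, then $\sigv_{k-1}[i],\sigv_k[i],\sigv_{k+1}[i]$ is strictly monotone for each $i\in\supp\dv_k$, so $\sigv_k[i]=0$. Thus $S_k\subsetneq S_{k-1}$, contrary to Lemma \ref{lem:shrink}.
\item If $\beta_k=-\frac12$, the non-zero entries of $\dv_k$ are $\pm2$, and $\sigv_{k+1}=(\sigv_k+\sigv_{k-1})/2$ vanishes at those indices. Thus $S_{k+1}\subsetneq S_k$, again contrary to Lemma \ref{lem:shrink}.
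\end{itemize}
So for all large $k$ we have $\dv_{k+1}=-\dv_k$, $S_{k+1}=S_{k-1}$ and, by Lemma \ref{lem:basic}(a), $\alpha_k\in[-1,0)$. In particular, $\wv_k$ is a convex combination of $\xv_k$ and $\xv_{k-1}$. For $i\in S_{k-1}=S_{k+1}$:
\begin{align}
\tau\leq|g(\wv_k)[i]|\leq(1-|\alpha_k|)\,|g(\xv_k)[i]|+|\alpha_k|\,|g(\xv_{k-1})[i]|. \nonumber
\end{align}
If $i\notin Z_k$, then $|g(\xv_k)[i]|\leq\tau$, which forces $|g(\xv_{k-1})[i]|\geq\tau$. Since $\xv_{k-1}[i]\neq0$, the rule (\ref{P}) then puts $i$ in $Z_{k-1}$. Hence $S_{k-1}\subseteq Z_{k-1}\cup Z_k$.

By Lemma \ref{lem:basic}(c), the vector $\B\dv_k=-\B\dv_{k+1}$ therefore vanishes on $S_{k-1}$. The same argument one step later shows that it vanishes on $S_k$. But $\dv_k$ is supported in $S_{k-1}\cup S_k$, so $\|\dv_k\|_\B=0$. This contradicts $\dv_k\neq0$. \qed

\vspace{2mm}

\noindent\textbf{Proof of Theorem \ref{thm:conv}:} By Lemma \ref{lem:signs}, there is $K$ such that $\sigv_k=\sigv$, $S_k=S$ and the bounds in Lemma \ref{lem:quiet} hold for all $k\geq K-1$. If $\A_S=0$, then $\rv_k=0$ and $\delv_{k+1}=0$ for these $k$, so the sequence is eventually constant.

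Suppose $\A_S\neq0$. For $k\geq K$, the vectors $\xv_k$, $\delv_k$, $\sv_k$ and $\rv_k$ are supported in $S$, and we view them in $\mathbb{R}^S$. Let:
\begin{align}
\Hm=\A_S^T\A_S,\qquad \T=\Id-\Hm,\qquad \M=\T\Hm^\dagger, \nonumber
\end{align}
where $\Hm^\dagger$ is the pseudo-inverse. On $\mathbb{R}^S$ we have $\ipB{\uv}{\vv}=\uv^T\T\vv$. By (\ref{step}):
\begin{align}
\rv_{k+1}=\rv_k-\Hm\delv_{k+1}=\T(\rv_k-\Hm\sv_k). \nonumber
\end{align}
The vector $\rv_k$ lies in the range of $\Hm$, and $\Hm\T\preceq\T$. So the first bound in Lemma \ref{lem:quiet} gives:
\begin{align}
(\rv_k-\Hm\sv_k)^T\M(\rv_k-\Hm\sv_k)=\rv_k^T\M\rv_k-2\rv_k^T\T\sv_k+\sv_k^T\Hm\T\sv_k\leq\rv_k^T\M\rv_k. \nonumber
\end{align}
On the range of $\Hm$, the commuting matrices $\M$ and $\T$ satisfy $\M\succ0$ and $0\prec\T\preceq(1-h)\Id$. Thus $\rv_{k+1}^T\M\rv_{k+1}\leq(1-h)^2\rv_k^T\M\rv_k$, and $\|\delv_{k+1}\|\leq3\|\rv_k\|=\Ord((1-h)^k)$. Summing the steps shows that $\xv_k$ converges to some $\xd$ at the stated rate.

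In both cases $\wv_k\to\xd$ by (\ref{xw}). Passing to the limit in $\xv_{k+1}=\Pm(\wv_k)$, we obtain $g(\xd)[i]=\xd[i]$ and $\sigv[i]\xd[i]\geq\tau$ for $i\in S$, while $\xd[i]=0$ and $|g(\xd)[i]|\leq\tau$ for $i\notin S$. So $\sgn(\xd)=\sigv$, $(\nabla f(\xd))_S=0$ and $\Pm(\xd)=\xd$.

Any $\xv$ close enough to $\xd$ has $\supp\xv\supseteq S$. If the supports are equal, then $F(\xv)-F(\xd)=\frac12\|\A(\xv-\xd)\|^2\geq0$. Otherwise $F(\xv)-F(\xd)\geq\lambda+f(\xv)-f(\xd)$, which is positive near $\xd$. Hence $\xd$ is a local minimizer. \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{lem:iqc}:} It is enough to consider large $k$. We keep the notation of the proofs of Lemma \ref{lem:quiet} and Theorem \ref{thm:conv}, and let:
\begin{align}
Y_k=\sum_{i\in S}\big(\tau-\sigv[i]g(\xv_k)[i]\big)_++\sum_{i\notin S}\big(|g(\xv_k)[i]|-\tau\big)_+. \nonumber
\end{align}
The properties of $\xd$ just proved give $Y_k\to0$. The $i$-th term of $Y_k$ equals $L_{k,i}(\xv_k)$ if $i\in D_k$, and is zero otherwise. For $i\in D_k$, the number $L_{k,i}(\xv_{k-1})$ is at most the $i$-th term of $Y_{k-1}$, and $|g(\xv_k)[i]|$ lies within $Y_k$ of $\tau$.

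The vector $\sv_k-\gamma\delv_k=(\wv_k-\xv_k)+\gamma(\xv_{k-1}-\xv_k)$ is a multiple of $\delv_k$. Therefore:
\begin{align}
\ipB{\sv_k-\nu\rv_k}{\sv_k-\gamma\delv_k}
&\overset{(\ref{orth})}{=}\nu\ipB{\qv_k}{\sv_k-\gamma\delv_k} \nonumber\\
&\overset{(\ref{qid})}{=}\nu\sum_{i\in D_k}|g(\xv_k)[i]|\,\big(L_{k,i}(\wv_k)+\gamma L_{k,i}(\xv_{k-1})-(1+\gamma)L_{k,i}(\xv_k)\big) \nonumber\\
&\overset{(\ref{Lsign})}{\leq}\nu\left[\gamma(\tau+Y_k)Y_{k-1}-(1+\gamma)(\tau-Y_k)Y_k\right]. \nonumber
\end{align}
Choose $b$ with $\gamma\tau/\rho^2<b<(1+\gamma)\tau$. For large $k$, the last expression is at most $\nu b(\rho^2Y_{k-1}-Y_k)$. After multiplication by $\rho^{-2k}$ these bounds telescope, and the result follows because $Y_n\geq0$. \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{lem:freq}:} Fix $n\geq K$. Keep $e_{K-1},\dots,e_{n+1}$, put $e_k=0$ for $k<K-1$, and redefine the later terms by $e_{k+1}=\chi(t)e_k$ for $k>n$. Since $|\chi(t)|<\rho$, the sequence $b_k=\rho^{-k}e_k$, $k\in\mathbb{Z}$, is square summable. Let $\hat b(\omega)=\sum_kb_k\mathrm{e}^{-\mathrm{i}k\omega}$.

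Extending the sum (\ref{Sigma}) to all $k\in\mathbb{Z}$ adds only the terms $k=K-2$ and $k=K-1$. Their total $c_2$ depends on $e_{K-1}$ and $e_K$, and not on $n$. The $k$-th term of the sum is:
\begin{align}
\big(\rho b_{k+1}-\chi(t)b_k\big)\big(\rho b_{k+1}-(1+\gamma)tb_k+\gamma t\rho^{-1}b_{k-1}\big). \nonumber
\end{align}
So Parseval's identity gives:
\begin{align}
\Sigma_n+c_2=\frac1{2\pi}\int_0^{2\pi}N_t(\rho\mathrm{e}^{\mathrm{i}\omega})\,|\hat b(\omega)|^2\,d\omega\geq\Big(\min_{|\zeta|=\rho}N_t(\zeta)\Big)\,b_{n+1}^2, \nonumber
\end{align}
which is (\ref{coercive}). \qed

\vspace{2mm}

\noindent\textbf{Proof of Lemma \ref{lem:pos}:} We have $t_0\geq7/8$, $a\geq3/4$ and $\rho>1/2$, and so:
\begin{align}
\theta=\frac{1}{a(1/\nu+t_0)}\leq\frac{32}{33}. \nonumber
\end{align}
From $1-\rho=h(1+\nu t_0)$ we get $\theta\rho(1-\rho)=\nu ht_0=t_0-\rho$, which is the equality in (\ref{relations}). Next, $\gamma_0=\theta a\rho<\rho$. The last inequality in (\ref{relations}) is equivalent to $\theta<\rho(1+\theta)$, which holds since $\theta<1$ and $\rho>1/2$.

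Fix $t\in(0,t_0)$ and $|\zeta|=\rho$, and write:
\begin{align}
\Delta=t_0-t,\quad \ell=a+\nu t,\quad \kappa=\frac{\gamma_0}{\rho^2}=\frac{\theta}{t_0},\quad X=\Real\zeta,\quad \xi=\rho-X\geq0. \nonumber
\end{align}
Then $\chi=\chi(t)=t(a-\nu\Delta)=\rho-\Delta\ell<\rho$, and $\chi\geq t(2t-1)\geq-1/8$. So $|\chi|<\rho$. Expanding (\ref{N}):
\begin{align}
N_t(\zeta)=\rho^2-\gamma_0t+(1+\gamma_0)t\chi-\left[(1+\gamma_0)t+(1+\kappa t)\chi\right]X+2\kappa tX^2. \nonumber
\end{align}
At $\zeta=\rho$, the second factor in (\ref{N}) is affine in $t$, equals $\rho$ at $t=0$, and vanishes at $t=t_0$ by (\ref{relations}). Hence $N_t(\rho)=\Delta\ell\cdot a\Delta$. After substituting $X=\rho-\xi$, the coefficient of $\xi$ in $N_t(\zeta)/t$ is:
\begin{align}
1+\gamma_0+\chi/t+\kappa\chi-4\kappa\rho=2a(1-\theta)-(\nu+\kappa\ell)\Delta, \nonumber
\end{align}
where we used $1+\gamma_0=a(1+\theta)$ and $\kappa\rho=\theta a$. Therefore:
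\begin{align}
\frac{N_t(\zeta)}{t}=\frac{a\ell}{t}\Delta^2+\left[2a(1-\theta)-(\nu+\kappa\ell)\Delta\right]\xi+2\kappa\xi^2. \nonumber
\end{align}
This is positive if $\xi=0$, so assume $\xi>0$. Let $\ell_0=a+\nu t_0$ and $c=1/(t_0(1+\nu t_0))$. Then:
\begin{align}
\ell=\ell_0-\nu\Delta,\qquad \kappa a=\nu c,\qquad \kappa\ell_0=\nu(c+\theta),\qquad \frac\ell t\geq\frac{\ell_0}{t_0}=\nu\Big(1+\frac c\theta\Big). \nonumber
\end{align}
Using these relations, and then $u+v\geq2\sqrt{uv}$ in each square bracket:
\begin{align}
\frac{N_t(\zeta)}{t}&\geq\Big[\frac{a\ell_0}{t_0}\Delta^2+2\kappa\xi^2\Big]+\Big[2a(1-\theta)+\kappa\nu\Delta^2\Big]\xi-(\nu+\kappa\ell_0)\Delta\xi \nonumber\\
&\geq\nu\Delta\xi\left\{\sqrt{8c}\left(\sqrt{1+c/\theta}+\sqrt{1-\theta}\right)-(1+\theta+c)\right\}. \nonumber
\end{align}
Now, $1/3\leq c\leq8/7$ and $c/\theta=(1/\nu-h)/(1-h)\geq3/7$. So it is enough to show that:
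\begin{align}
\frac{2+c}{\sqrt{8c}}<\sqrt{10/7}+\sqrt{1-\theta}. \nonumber
\end{align}
The left side decreases in $c$ on $(0,2]$. There are two cases.
\begin{itemize}
\item If $c\geq2/5$, the left side is below $1.35$, and the right side is at least $\sqrt{10/7}+\sqrt{1/33}>1.36$.
\item If $1/3\leq c<2/5$, then $\theta\leq7c/3<14/15$. The left side is below $1.43$, and the right side exceeds $\sqrt{10/7}+\sqrt{1/15}>1.45$.
\end{itemize}
Hence $N_t(\zeta)>0$. \qed

\vspace{2mm}

\noindent\textbf{Proof of Theorem \ref{thm:rate}:} Take $K$ and $\T$ from the proof of Theorem \ref{thm:conv}, and let $t_0=1-h$. For $k\geq K$:
\begin{align}
\xv_{k+1}-\xd=\T(\xv_k-\xd+\sv_k),\qquad \rv_k=-(\Id-\T)(\xv_k-\xd). \nonumber
\end{align}
Work in an orthonormal eigenbasis of $\T$, whose eigenvalues lie in $(0,t_0]\cup\{1\}$. Let $e_k$ be the coordinate of $\xv_k-\xd$ along a basis vector with eigenvalue $t$. The corresponding coordinates of $t(\sv_k-\nu\rv_k)$ and $t(\sv_k-\gamma\delv_k)$ are the two factors in (\ref{Sigma}). So the part $k\geq K$ of the sum in Lemma \ref{lem:iqc} equals the sum of $\Sigma_n/t$ over the basis.

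We will use the following consequence of $2|u_ku_{k-1}|\leq u_k^2+u_{k-1}^2$, valid for any real sequence:
\begin{align}
\sum_{k=K}^n\big(u_k^2-\vartheta u_ku_{k-1}\big)\geq-\frac12u_{K-1}^2,\qquad 0\leq\vartheta\leq1. \label{elem}
\end{align}
We claim that it suffices to find $\gamma>0$ and $\rho\in(0,1)$ such that:
\begin{itemize}
\item[(C$_1$)] $\gamma<\rho$ and $\gamma<(1+\gamma)\rho^2$;
\item[(C$_2$)] the bound (\ref{coercive}) holds for every coordinate with $t\leq t_0$.
\end{itemize}
Indeed, for a coordinate with $t=1$, $\Sigma_n$ is the sum in (\ref{elem}) with $u_k=\rho^{-k}(e_{k+1}-e_k)$ and $\vartheta=\gamma/\rho$. Thus every $\Sigma_n$ is bounded below, and so by Lemma \ref{lem:iqc} every $\Sigma_n$ is bounded above. Then (C$_2$) gives $e_k=\Ord(\rho^k)$ whenever $t\leq t_0$. Only these coordinates enter $\rv_k$, so $\|\delv_{k+1}\|\leq3\|\rv_k\|=\Ord(\rho^k)$. Summing the steps gives $\|\xv_k-\xd\|=\Ord(\rho^k)$.

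Part (a): When $\gamma=0$, $N_t(\zeta)$ is positive outside the closed disc with diameter $[\chi(t),t]$. For $t\in[0,t_0]$ we have $|\chi(t)|<t_0$. So on the compact set $\{0\leq t\leq t_0,\ |\zeta|=t_0\}$, this function is non-negative and vanishes only at $t=\zeta=t_0$. At that point, the coefficient of $\gamma$ in (\ref{N}) is $(t_0-\chi(t_0))(1-t_0)>0$. Consequently, for some small $\gamma\in(0,t_0^2)$, $N_t(\zeta)$ is positive on the whole compact set.

Fix this $\gamma$ and take $\rho<t_0$ close to $t_0$. By uniform continuity, the hypotheses of Lemma \ref{lem:freq} hold for all $t\in[0,t_0]$, and $\gamma<\rho^2$. This gives (C$_1$) and (C$_2$), with $\gamma$ and $\rho$ depending only on $\eta$ and $h$.

Part (b): Take $\rho$, $\theta$ and $\gamma_0$ from (\ref{params}), and let $\gamma=\gamma_0+\epsilon$ with $\epsilon>0$. The matrix $\T$ has finitely many eigenvalues, and the inequalities in Lemma \ref{lem:pos} are strict. So for small $\epsilon$, (C$_1$) holds and Lemma \ref{lem:freq} applies to every eigenvalue $t<t_0$.

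It remains to treat $t=t_0$, for which $\chi(t_0)=\rho$. Put $b_k=\rho^{-k}e_k$, $u_k=b_{k+1}-b_k$ and $\epsilon'=\epsilon t_0(1-\rho)/2$. By (\ref{params}) and (\ref{relations}), the $k$-th term of (\ref{Sigma}) is:
\begin{align}
&\rho^2u_k(u_k-\theta u_{k-1})+\epsilon t_0u_k(b_{k-1}-\rho b_k) \nonumber\\
&\qquad=(\rho^2-\epsilon')u_k^2-(\theta\rho^2+\epsilon t_0)u_ku_{k-1}+\epsilon'(b_{k+1}^2-b_k^2). \nonumber
\end{align}
Since $\theta<1$, we have $\theta\rho^2+\epsilon t_0\leq\rho^2-\epsilon'$ for small $\epsilon$. The partial sums of the first two terms are then bounded below by (\ref{elem}), and the third term telescopes. So $\Sigma_n-\epsilon'b_{n+1}^2$ is bounded below, which is (\ref{coercive}). Hence (C$_2$) holds. \qed

\vspace{2mm}

\noindent\textbf{Proof of Theorem \ref{thm:lower}:} No entry of $g(\xd)$ has modulus $\tau$, so $\Pm(\xv)=g(\xv)_S$ in a ball around $\xd$. Let $\vv$ be a unit eigenvector of $\A_S^T\A_S$ with eigenvalue $h$, extended by zero outside $S$. Within the ball, $\Pm(\xd+\epsilon\vv)=\xd+(1-h)\epsilon\vv$.

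Start from $\xv_0=\xd+\epsilon_0\vv$ in the ball, with $\epsilon_0>0$. As $\alpha_0=0$, we get $\xv_1=\xd+(1-h)\epsilon_0\vv$. Suppose that $k\geq1$ and $\xv_j=\xd+\epsilon_j\vv$ for $j\leq k$, with $\epsilon_0>\dots>\epsilon_k>0$. Then $\pv_k=-h\epsilon_k\vv$ is parallel to $\delv_k\neq0$, so (\ref{alpha}) gives $\sv_k=2\eta_k\pv_k$. Since $0<1-2\eta_kh\leq1$, the point $\wv_k$ lies in the ball, and:
\begin{align}
\xv_{k+1}=\xd+(1-h)(1-2\eta_kh)\,\epsilon_k\vv. \nonumber
\end{align}
The result follows by induction. \qed

\end{document}
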